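\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\def\R{\mathbb{R}}
\def\T{\top}
\def\F{\mathrm{F}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{The role of bias dynamics in neural collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neural collapse is observed in the unconstrained features model with mean squared error loss even without regularization, provided that training starts near the origin. Mixon, Parshall and Pi asked how close gradient flow comes to collapse from an initialization of size $\eps$. In this work, we answer this question by following how the classifier's bias centers the labels during training. The trajectory stays within $5\eps$ of their invariant subspace, and almost always ends within $6\eps$ of strong neural collapse. The order $\eps$ is optimal, and the result extends to arbitrary encodings and class sizes. For any invertible encoding, we then determine the limit when the bias has its own learning rate $\eta$. It is governed by $\eta\log(1/\eps)$: for balanced one-hot labels, the mean features move from an orthogonal frame to a simplex equiangular tight frame, which they reach at an explicit threshold. We finally characterize the labels for which this limit agrees with weight decay.
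\end{abstract}

\begin{IEEEkeywords}
Neural collapse, Gradient flow, Class encoding
\end{IEEEkeywords}

\section{Introduction}

Neural collapse (NC) describes the last layer of a classifier that keeps being trained after it fits the data \cite{Papyan}. The features of each class merge into one point, these points form a simplex equiangular tight frame (ETF) after centering, and the classifier aligns with them. A standard tool to study it is the \emph{unconstrained features model} (UFM) of Mixon, Parshall and Pi \cite{Mixon}, in which the features are free variables.

Most analyses of the UFM add weight decay and describe the global minimizers; see \cite{Zhou,Tirer} for the mean squared error (MSE) loss. The original model has no regularization, and most of its minimizers are not collapsed, so that NC has to come from the dynamics. The authors of \cite{Mixon} observed a strong form of NC from small initializations, and proved it for initializations in a particular invariant subspace. They left open how far other trajectories move from this subspace, and how collapsed their limits are.

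Later works on the dynamics also rely on special trajectories. In \cite{Han}, the classifier is kept optimal for the current features. The result closest to ours \cite{Seleznova} derives NC when a conserved quantity vanishes and the features are assumed to be centered. It also expresses the final geometry in terms of the final bias, but does not determine this bias. For the cross-entropy loss, convergence to NC is proven in \cite{Garrod} for Hadamard initializations. Matrix factorization from small initialization is well understood for a fixed target \cite{Gidel,YeDu,Jiang}, whereas a trainable bias makes the target move. Biases are known to drive an early fit of the mean label \cite{Rubruck}, and a ratio of learning rates can act as a regularization weight under a commutativity assumption \cite{You}.

In this paper, we answer both questions of \cite{Mixon} on gradient flow. Our starting point is an idea of Massion, Makhlouf and Massart \cite{Massion}: at the minimizers of the regularized UFM, the bias centers the labels, and a partial centering yields a shifted simplex ETF. We turn this static property into Lyapunov functions, which give bounds valid at all times and for any encoding. We then show that a slow bias centers the labels only partially, and we compute the resulting shift.

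Section \ref{sec:prelim} sets up the model. Section \ref{sec:fast} answers the questions of \cite{Mixon}, and Section \ref{sec:slow} addresses slow biases.

\section{Preliminaries}\label{sec:prelim}

Consider $N$ samples in $K\geqslant2$ classes of sizes $n_1,\dots,n_K\geqslant1$. As in \cite{Massion}, the labels are $Y=\bar YC$, where $\bar Y\in\R^{K\times K}$ is the encoding and $C_{ki}\in\{0,1\}$ indicates whether sample $i$ is in class $k$. One-hot encoding is $\bar Y=I_K$, and the data are balanced if all $n_k$ equal $n=N/K$.

For $\theta=(W,H,b)\in\R^{K\times d}\times\R^{d\times N}\times\R^K$, the loss is $f(\theta)=\frac12\|R\|_\F^2$, with $R:=Y-WH-b1_N^\T$. We study
\begin{equation}\label{eq:flow}
\dot W=RH^\T,\qquad \dot H=W^\T R,\qquad \dot b=\eta R1_N,
\end{equation}
where $\eta>0$. This is the gradient flow of $f$ for the norm
\[
\|\theta\|^2:=\|W\|_\F^2+\|H\|_\F^2+\|b\|^2/\eta,
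\]
which we use for all distances. The setting of \cite{Mixon} is $\eta=1$.

Let $y_G:=Y1_N/N$ be the mean label and $Y_c:=Y-y_G1_N^\T$ the centered labels, of rank $r\geqslant1$. We write
\begin{gather*}
u:=1_N/\sqrt N,\qquad m:=\sqrt Ny_G,\qquad \mu:=\eta N,\\
h:=Hu,\qquad e:=\sqrt N(y_G-b).
\end{gather*}
The vector $e$ is the part of the centering that remains to be done. Indeed,
\begin{equation}\label{eq:e}
R=Y_c+eu^\T-WH,\qquad \dot e=-\mu Ru=-\mu(e-Wh).
\end{equation}
Let $Y_c=\Sigma Q$ be the polar decomposition, where $\Sigma=(Y_cY_c^\T)^{1/2}$ and $P:=QQ^\T$ is the orthogonal projector onto the range of $Y_c$. Note that $Qu=0$. We denote by $\sigma_c$ the smallest nonzero singular value of $Y_c$, and set $\sigma_Y:=\|Y\|_2$ and $\chi:=\sigma_Y/\sigma_c\geqslant1$.

\begin{definition}[Shifted simplex ETF \cite{Massion}]
A shifted simplex ETF (SSETF) is a matrix $\alpha U(I_K-\beta 1_K1_K^\T/K)$ with $U^\T U=I_K$, $\alpha>0$ and $\beta\in\R$. It is an orthogonal frame (OF) for $\beta=0$ and a simplex ETF for $\beta=1$.
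\end{definition}

\begin{definition}[Strong NC]\label{def:SNC}
Define
\begin{align*}
\mathcal S&:=\{\theta: W=PW,\ H=W^\T Q,\ b\in\spn\{y_G\}\},\\
\mathcal N&:=\{\theta\in\mathcal S: WW^\T=\Sigma,\ b=y_G\}.
\end{align*}
The points of $\mathcal N$ are said to satisfy strong NC.
\end{definition}

We use two classical results.
\begin{itemize}
\item A bounded gradient trajectory of an analytic function $f$ converges to a critical point. Near any zero of $f$, $|f|^\vartheta=O(\|\nabla f\|)$ for some $\vartheta\in(0,1)$ \cite{Loj}.
\item For a $C^1$ map with everywhere invertible differential, the points whose iterates converge to a fixed point with an eigenvalue of modulus larger than one form a null set \cite{Lee}. Applied to the time-one map of \eqref{eq:flow}, this shows that almost no trajectory converges to a critical point with a direction of negative curvature.
\end{itemize}
Differential inequalities for norms and singular values are understood almost everywhere.

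\section{From the origin to strong NC: the role of centering}\label{sec:fast}

\subsection{One-hot encoded labels and balanced data}

In this case, $P=I_K-1_K1_K^\T/K$, $\Sigma=\sqrt nP$, $Q=PC/\sqrt n$ and $\chi=1$. The set $\mathcal N$ is given by
\[
WW^\T=\sqrt nP,\qquad H=W^\T C/\sqrt n,\qquad b=1_K/K,
\]
and Definition \ref{def:SNC} reduces to the definitions of \cite{Mixon}, where strong NC is shown to imply the four properties of \cite{Papyan}.

\begin{theorem}[Theorem 3 in \cite{Mixon}, shortened]
For balanced one-hot labels and $\eta=1$, the subspace $\mathcal S$ is invariant under \eqref{eq:flow}. If $\theta(0)\in\mathcal S$ and $\rank W(0)=K-1$, then $\theta(t)$ converges to a point of $\mathcal N$.
\end{theorem}

A random initialization does not lie in $\mathcal S$. The questions of \cite[Section 4]{Mixon} are to control $\dist(\theta(t),\mathcal S)$ over the whole trajectory, and $\dist(\theta(\infty),\mathcal N)$, knowing only that $\|\theta(0)\|\leqslant\eps$. We answer them directly for arbitrary labels.

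\subsection{Arbitrary labels}

We first collect some bounds. The conservation law below is well known \cite{Arora,Du}.

\begin{lemma}\label{lem:basic}
Let $\|\theta(0)\|\leqslant\eps$ and $\kappa:=(\sigma_Y^2+(\sigma_Y+\sqrt\mu\,\eps)^2)^{1/2}$.
\begin{enumerate}
\item $\Lambda:=W^\T W-HH^\T$ is constant, and $\|\Lambda\|_\F\leqslant\eps^2$.
\item $\|h\|^2+\|e\|^2/\mu$ is nonincreasing, and $\|e\|\leqslant\sigma_Y+\sqrt\mu\,\eps$.
\item $\rho:=(\|W\|_\F^2+\|H\|_\F^2)^{1/2}\leqslant\eps\exp(\kappa t)$.
\item $\|H\|_2^2\leqslant\kappa+\eps^2$.
\end{enumerate}
In particular, $\theta(t)$ is bounded and converges to a critical point $\theta_\infty=(W_\infty,H_\infty,b_\infty)$.
\end{lemma}

\begin{proof}
Differentiating $\Lambda$ gives 1). By \eqref{eq:e}, the function in 2) has derivative $-2\|e-Wh\|^2$, and its square root is initially at most $\|m\|/\sqrt\mu+\eps$, with $\|m\|\leqslant\sigma_Y$. This proves 2), and also $\|Y_c+eu^\T\|_2\leqslant\kappa$. Hence $\frac{d}{dt}\rho^2=4\langle R,WH\rangle\leqslant2\kappa\rho^2$, which gives 3). Finally, let $x$ be the largest eigenvalue of $HH^\T$, with unit eigenvector $z$. Then $\dot x\leqslant2\sqrt x\|Wz\|(\kappa-\sqrt x\|Wz\|)$ and $\|Wz\|^2\geqslant x-\eps^2$, so $x$ decreases whenever $x>\kappa+\eps^2$.
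\end{proof}

\begin{theorem}\label{thm:fast}
Let the encoding and the class sizes be arbitrary. Assume that $\mu\geqslant2\sigma_Y$ and $\|\theta(0)\|\leqslant\eps\leqslant\sigma_Y/(10\sqrt\mu)$.
\begin{itemize}
\item For all $t\geqslant0$, $\dist(\theta(t),\mathcal S)\leqslant5\chi\eps$.
\item If $f(\theta_\infty)=0$, then $\dist(\theta_\infty,\mathcal N)\leqslant6\chi\eps$.
\end{itemize}
Moreover, if $d\geqslant r$, then for any $\eta>0$, $f(\theta_\infty)=0$ for almost every $\theta(0)$.
\end{theorem}

\begin{proof}
The assumptions give $\|e\|\leqslant1.1\sigma_Y$, $\kappa\leqslant1.5\sigma_Y$ and $\eps^2\leqslant\sigma_Y/200$.

\emph{Centering.} If the bias were trained alone from zero, $e$ would equal $m_t:=\exp(-\mu t)m$. The difference $g:=e-m_t$ satisfies $g(0)=-\sqrt Nb(0)$ and $\dot g=-\mu(g-Wh)$. With $W_\perp:=(I-P)W$ and $g_\perp:=(I-P)g$, define
\[
V_1:=\|h\|^2+\|g\|^2/\mu,\qquad V_2:=\|W_\perp\|_\F^2+\|g_\perp\|^2/\mu.
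\]
Both are initially at most $\eps^2$, and
\begin{align*}
\dot V_1&=-2\|g-Wh\|^2+2m_t^\T Wh,\\
\dot V_2&=-2\|g_\perp u^\T-W_\perp H\|_\F^2+2m_t^\T W_\perp h.
\end{align*}
Thus $\frac{d}{dt}\sqrt{V_j}\leqslant\|m_t\|\rho\leqslant\sigma_Y\eps\exp(-\sigma_Yt/2)$, and
\begin{equation}\label{eq:V}
V_1\leqslant9\eps^2,\qquad V_2\leqslant9\eps^2\qquad\text{for all }t.
\end{equation}

\emph{Variability.} The matrix $H_\perp:=H(I-Q^\T Q-uu^\T)$ satisfies $\dot H_\perp=-W^\T WH_\perp$, so $\|H_\perp\|_\F\leqslant\eps$.

\emph{Self-duality.} As in \cite{YeDu}, we consider the sum and the difference of the factors, $S:=\frac12(PW+QH^\T)$ and $\Delta:=PW-QH^\T$. Using $W^\T W=HH^\T+\Lambda$ in \eqref{eq:flow}, we get
\begin{align}
\dot\Delta&=-\Sigma\Delta-\Delta HH^\T+Peh^\T+QH^\T\Lambda,\label{eq:Delta}\\
\dot S&=\Sigma S-SHH^\T+\tfrac12(Peh^\T-QH^\T\Lambda).\label{eq:S}
\end{align}
By \eqref{eq:V} and Lemma \ref{lem:basic}, the last two terms of \eqref{eq:Delta} have norms at most $3.3\sigma_Y\eps$ and $0.1\sigma_Y\eps$. Since $\Delta=P\Delta$, we have $\frac{d}{dt}\|\Delta\|_\F\leqslant-\sigma_c\|\Delta\|_\F+3.4\sigma_Y\eps$. As $\|\Delta(0)\|_\F\leqslant\sqrt2\eps$,
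\begin{equation}\label{eq:Dbound}
\|\Delta\|_\F\leqslant3.4\chi\eps\qquad\text{for all }t.
\end{equation}
The squared distance from $\theta$ to $(S,S^\T Q,y_G-m_t/\sqrt N)\in\mathcal S$ is
\[
\tfrac12\|\Delta\|_\F^2+V_1+\|W_\perp\|_\F^2+\|H_\perp\|_\F^2\leqslant\tfrac12\|\Delta\|_\F^2+19\eps^2,
\]
which is at most $25\chi^2\eps^2$.

\emph{Limit.} If $R=0$ at $\theta_\infty$, then $PWHQ^\T=\Sigma$ there. Taking symmetric parts gives $SS^\T=\Sigma+\frac14\Delta\Delta^\T$. Write $S=(SS^\T)^{1/2}U$ with $UU^\T=P$, and let $W^*:=\Sigma^{1/2}U$. Since $(SS^\T)^{1/2}\succeq\Sigma^{1/2}$,
\[
\|S-W^*\|_\F^2\leqslant\tr(SS^\T-\Sigma)=\tfrac14\|\Delta\|_\F^2.
\]
By Pythagoras' theorem, the squared distance from $\theta_\infty$ to $(W^*,W^{*\T}Q,y_G)\in\mathcal N$ is at most $\|\Delta\|_\F^2+19\eps^2\leqslant36\chi^2\eps^2$.

\emph{Zero loss.} At a critical point, $Ru=0$, $W^\T R=0$ and $RH^\T=0$. With $H_c:=H-hu^\T$, the two terms of $Y_c=WH_c+R$ thus have orthogonal column spaces and orthogonal row spaces, so
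\begin{equation}\label{eq:rank}
r=\rank(WH_c)+\rank R.
\end{equation}
Suppose that $R\neq0$ and $d\geqslant r$. Then $\rank(WH_c)<d$, so some unit vector $z$ satisfies $Wz=0$ or $H_c^\T z=0$. Take $p$ and $v\perp u$ with $p^\T Rv>0$. Adding $t(\alpha pz^\T,\beta zv^\T,-\alpha(z^\T h)p/\sqrt N)$ to $\theta$ changes $f$ by
\[
t^2\Big(\tfrac12\|\alpha pz^\T H_c+\beta Wzv^\T\|_\F^2-\alpha\beta\,p^\T Rv\Big)+O(t^3).
\]
One of the two terms in the norm vanishes, so the bracket is negative for suitable $\alpha,\beta>0$. Almost no trajectory converges to such points.
\end{proof}

The order $\eps$ cannot be improved, however long the training.

\begin{proposition}\label{prop:sharp}
Let $d>r$ and $\theta(0)=\eps\hat\theta$. There is $c(\hat\theta)\geqslant0$ such that $\dist(\theta(t),\mathcal S)\geqslant c(\hat\theta)\eps$ for all $\eps>0$ and $t\in[0,\infty]$. This constant is positive on a nonempty open set, and almost everywhere if $d>2r$.
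\end{proposition}

\begin{proof}
On $\mathcal S$, both factors have rank at most $r$. Since $W^\T W\succeq\Lambda$ and $HH^\T\succeq-\Lambda$, the squared distance is at least the $(r+1)$-th largest eigenvalue of $\Lambda$, and that of $-\Lambda$. Both are proportional to $\eps^2$. The second is positive near any $\hat\theta$ with $\hat W=0$ and $\rank\hat H>r$. If $d>2r$, then generically $\rank\Lambda=\min(d,K+N)>2r$, so one of them is positive.
\end{proof}

We now return to the setting of \cite{Mixon}. We add an explicit condition for zero loss, which also covers the choice $b(0)=0$ made in their experiments.

\begin{corollary}\label{cor:MPP}
Consider balanced one-hot labels, $\eta=1$, $d\geqslant K-1$ and $\|\theta(0)\|\leqslant\eps\leqslant1/(10\sqrt K)$. Then $\dist(\theta(t),\mathcal S)\leqslant5\eps$ for all $t$. Moreover, $\dist(\theta_\infty,\mathcal N)\leqslant6\eps$ for almost every such $\theta(0)$, and whenever the $(K-1)$-th singular value of
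\[
S(0)=\tfrac12P\big(W(0)+CH(0)^\T/\sqrt n\big)
\]
exceeds $10\sqrt K\eps^2$.
\end{corollary}

\begin{proof}
Theorem \ref{thm:fast} applies because $\mu=Kn\geqslant2\sqrt n$, so only the last claim remains. Here $Pm=0$, hence $Pe=Pg$. By \eqref{eq:V} and $\|H\|_2\leqslant\sqrt N$, the last term of \eqref{eq:S} has norm at most $5\sqrt N\eps^2$. Let $\varsigma$ be the $(K-1)$-th singular value of $S$, with right singular vector $v$. By \eqref{eq:V} and \eqref{eq:Dbound},
\[
\|H^\T v\|^2\leqslant2\varsigma^2+16\eps^2\leqslant2\varsigma^2+\sqrt n/4.
\]
Hence $\dot\varsigma\geqslant\frac{\sqrt n}{2}(\varsigma-10\sqrt K\eps^2)$ as long as $\varsigma^2\leqslant\sqrt n/8$. In the limit, therefore, $\varsigma^2\geqslant\sqrt n/8>\frac14\|\Delta\|_\F^2$. The symmetric part $SS^\T-\frac14\Delta\Delta^\T$ of $PWH_cQ^\T$ is then positive definite on the range of $P$, and \eqref{eq:rank} gives $R=0$.
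\end{proof}

For a fixed generic direction of $(W(0),H(0))$, this condition holds for all small $\eps$. Corollary \ref{cor:MPP} and Proposition \ref{prop:sharp} thus settle both questions.

\section{Impact of the bias learning rate on NC}\label{sec:slow}

In Theorem \ref{thm:fast}, the labels are centered before the features grow. Centering takes a time of order $1/\mu$, while growth takes a time of order $\ell:=\log(1/\eps)$. We now let these two times compete.

Throughout this section, $\bar Y$ is invertible, the class sizes are arbitrary and $d\geqslant K$. We consider a sequence of pairs $(\eps,\eta)$ with
\begin{equation}\label{eq:regime}
\eps\to0,\qquad\eta\leqslant1,\qquad\mu\ell=\eta N\log(1/\eps)\to\tau.
\end{equation}
The initialization is $\eps(\hat W,\hat H,\sqrt\eta\,\hat b)$, where $(\hat W,\hat H,\hat b)$ is fixed in the Euclidean unit ball and satisfies the generic condition
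\begin{equation}\label{eq:generic}
\rank\big(\hat W+(YY^\T)^{-1/2}Y\hat H^\T\big)=K.
\end{equation}
We replace $\kappa$ by its supremum along the sequence. By Lemma \ref{lem:basic}, all trajectories lie in one compact set.

\subsection{A limit system for the bias}

Let $D:=Y_cY_c^\T$, let $\mathcal K:=\spn\{m,Dm,D^2m,\dots\}$ and let $q:=\dim\mathcal K$. We call $\xi\in\mathcal K$ \emph{cyclic} if it is orthogonal to no eigenvector of $D$ in $\mathcal K$. The vector $m$ is cyclic.

For cyclic $\xi$, no eigenvector of $D+\xi\xi^\T$ in $\mathcal K$ is orthogonal to $\xi$. The eigenvalues of this matrix on $\mathcal K$ are therefore simple and positive. We denote them by $\sigma_1^2>\dots>\sigma_q^2$, with unit eigenvectors $p_1,\dots,p_q$. On $\mathcal K^\perp$, the matrix coincides with $D$ and with $YY^\T\succ0$, and we fix an orthonormal eigenbasis $p_{q+1},\dots,p_K$ with eigenvalues $\sigma_{q+1}^2,\dots,\sigma_K^2$. The $\sigma_i>0$ are thus the singular values of the shifted labels $Y_c+\xi u^\T$.

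\begin{definition}[Limit system]
For $\tau\in[0,\infty)$, the limit system is
\begin{equation}\label{eq:limit}
\frac{d\xi}{ds}=-\tau\sum_{i:\,a_i<1}p_ip_i^\T\xi,\qquad\frac{da_i}{ds}=\sigma_i,
\end{equation}
with $\xi(0)=m$ and $a_i(0)=0$, where $p_i$ and $\sigma_i$ are evaluated at $\xi(s)$.
\end{definition}

The interpretation is that, at time $t=\ell s$, mode $i$ has size $\eps^{1-a_i}$ until $a_i$ reaches one. From then on it is fitted by $WH$ and stops driving the bias. Such a rescaling of time, with activation by an accumulated rate, is used for diagonal networks in \cite{Berthier,Pesme}.

\begin{lemma}\label{lem:limit}
System \eqref{eq:limit} has a unique continuous, piecewise smooth solution on $[0,\infty)$, and $\xi(s)$ remains cyclic. Each $\sigma_i$ is nonincreasing, strictly so near $s=0$ if $\tau>0$ and $i\leqslant q$. Moreover, $\xi(s)$ has a limit $\xi_\tau$, and $\|\xi_\tau\|\leqslant\|m\|\exp(-\tau/\sigma_Y)$.
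\end{lemma}

\begin{proof}
Only the indices $i\leqslant q$ contribute to the sum, and they leave it in increasing order. Once $j$ of them have left, the vector field is $-\tau\Pi_j(\xi)\xi$, where $\Pi_j$ is the spectral projector for the $q-j$ smallest eigenvalues on $\mathcal K$. It is smooth wherever $\sigma_j>\sigma_{j+1}$, and everywhere if $j\in\{0,q\}$. We have $d\sigma_i^2/ds=-2\tau(p_i^\T\xi)^2$ if $a_i<1$, and $d\sigma_i^2/ds=0$ otherwise. So this gap does not shrink, and $\|\xi\|$ does not increase.

For an eigenvector $x\in\mathcal K$ of $D$, the vector field commutes with the reflection across $x^\perp$. This hyperplane is therefore invariant, and the solution cannot reach it. Hence $\xi$ remains cyclic and the solution extends to all times.

Finally, $|p_i^\T\xi|\leqslant\sigma_i$, so the path of $\xi$ has length at most $\tau K$ and converges. The bound holds because $\xi(s)=\exp(-\tau s)m$ for $s\leqslant1/\sigma_Y$.
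\end{proof}

\subsection{Convergence to the limit system}

We need a standard invariant cone estimate.

\begin{lemma}\label{lem:cone}
Let $\dot x=(B+E)x$, where $B(t)$ is symmetric and commutes with a Lipschitz orthogonal projector $\Pi(t)$. Assume that $B\succeq\alpha(t)I$ on the range of $\Pi$ and $B\preceq(\alpha(t)-\gamma(t))I$ on its kernel, with $\gamma>0$. Let $\zeta\in(0,1]$ and assume that $\nu:=\|E\|_2+\|\dot\Pi\|_2\leqslant\zeta\gamma/4$. Then the cone $\|(I-\Pi)x\|\leqslant\zeta\|\Pi x\|$ is forward invariant, and in this cone $\frac{d}{dt}\log\|\Pi x\|\geqslant\alpha-2\nu$.
\end{lemma}

\begin{proof}
Let $y:=\|\Pi x\|$ and $w:=\|(I-\Pi)x\|$. Then $\dot y\geqslant\alpha y-\nu\|x\|$ and $\dot w\leqslant(\alpha-\gamma)w+\nu\|x\|$. In the cone, $\|x\|\leqslant\sqrt2y$. On its boundary, $\dot w-\zeta\dot y\leqslant(2\sqrt2\nu-\zeta\gamma)y<0$.
\end{proof}

Consequently, for solutions started in the range of $\Pi$, the value of $\Pi x$ at any later time can be prescribed arbitrarily.

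The next lemma is the main step. Its proof shows that no mode is learned earlier than \eqref{eq:limit} predicts, and then uses a determinant to show that none is learned later.

\begin{lemma}\label{lem:slow}
Let $\tau<\infty$ and $R^\circ(s):=\sum_{a_i<1}p_ip_i^\T(Y_c+\xi u^\T)$. On bounded intervals of $s$, $e(\ell s)\to\xi(s)$ uniformly and $R(\ell s)\to R^\circ(s)$ in $L^1$.
\end{lemma}

\begin{proof}
\emph{Step 1: symmetric form.} The matrix $\tilde C:=\diag(n_k)^{-1/2}C$ has orthonormal rows, whose span contains $u^\T$ and the rows of $Y_c$. Let $Z(e):=(Y_c+eu^\T)\tilde C^\T$ and
\[
\Theta:=\begin{bmatrix}W\\\tilde CH^\T\end{bmatrix},\quad
A(e):=\begin{bmatrix}0&Z(e)\\Z(e)^\T&0\end{bmatrix},\quad X:=\Theta\Theta^\T.
\]
Note that $\|A(e)-A(e')\|_2=\|e-e'\|$. As for $H_\perp$ above, $\|H(I-\tilde C^\T\tilde C)\|_\F\leqslant\eps$. Hence $W^\T W$ and $HH^\T$ both equal $\frac12\Theta^\T\Theta+O(\eps^2)$, and
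\begin{align}
\dot\Theta&=A(e)\Theta-\tfrac12\Theta\Theta^\T\Theta+O(\eps^2),\label{eq:Theta}\\
R&=Y_c+eu^\T-X_{12}\tilde C+O(\eps),\label{eq:RX}
\end{align}
where $X_{12}$ is the upper right block of $X$. By \eqref{eq:Theta}, if $\dot x=-A(e')x$ for some path $e'(t)$, then
\begin{equation}\label{eq:adjoint}
\tfrac{d}{dt}\|\Theta^\T x\|\leqslant O(\eps^2+\|e-e'\|)\,\|x\|.
\end{equation}
The matrix $A^\circ(s):=A(\xi(s))$ has eigenvalues $\pm\sigma_i$, with orthonormal eigenvectors $z_i^\pm:=(p_i,\pm Z(\xi)^\T p_i/\sigma_i)/\sqrt2$. These are locally Lipschitz in $s$, and constant for $i>q$. We set
\[
X^\circ:=2\sum_{a_i\geqslant1}\sigma_iz_i^+z_i^{+\T}.
\]

By \eqref{eq:e}, the functions $e(\ell s)$ are uniformly Lipschitz. Moreover, $\int_0^\infty\|\dot\Theta(\ell s)\|_\F^2ds\leqslant f(\theta(0))/\ell\to0$. Passing to subsequences, we may thus assume that $e(\ell s)\to\tilde e(s)$ locally uniformly, and that $\dot\Theta(\ell s)\to0$ for almost every $s$. Define
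\[
\omega(s):=\max_{[0,s]}\|\tilde e-\xi\|,\qquad\Omega(s):=\int_0^s\omega.
\]
For $s<1/\kappa$, Lemma \ref{lem:basic} gives $\rho(\ell s)\to0$, so $\omega(s)=0$ by \eqref{eq:e}. It therefore suffices to assume $\omega(s_*)=0$ for some $s_*>0$, and to prove the lemma on $[0,s_1]$ for some $s_1\in(s_*,s_*+1]$. We take $s_1$ close to $s_*$, which makes $\omega(s_1)$ as small as needed. Below, $0<s\leqslant s_1$, and the constants in $O(\cdot)$ do not depend on $s$, $s_1$ or $\eps$.

\emph{Step 2: upper bounds.} We claim that there are vectors $x_i^\pm=z_i^\pm(s)+O(\omega(s))+o(1)$ such that
\begin{equation}\label{eq:upper}
\begin{aligned}
\|\Theta(\ell s)^\T x_i^-\|&\leqslant\eps^{1-o(1)},\\
\|\Theta(\ell s)^\T x_i^+\|&\leqslant\eps^{1-a_i(s)-2\Omega(s)-o(1)}.
\end{aligned}
\end{equation}
In every use of Lemma \ref{lem:cone}, we will have $\nu\leqslant\omega(t/\ell)+o(1)$.

For $x_i^-$, apply that lemma to $\dot x=-A(e)x$, with $B=-A^\circ$ and $\Pi$ the projector onto the span of the $z_k^-$. Take the solution started in the range of $\Pi$ with $\Pi x=z_i^-$ at time $\ell s$. It is bounded on $[0,\ell s]$, and \eqref{eq:adjoint} gives the claim.

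For $x_i^+$ with $i>q$, write $p=p_i$ and $v:=Y_c^\T p/\sigma_i$, and define
\[
V:=\|W^\T p\|^2+\|Hv\|^2+(p^\T e)^2/\mu.
\]
Since $p\perp m$, we have $V(0)\leqslant\eps^2$. By \eqref{eq:flow} and \eqref{eq:e},
\begin{align*}
\tfrac12\dot V&=2\sigma_ip^\T WHv-\|H^\T W^\T p-(p^\T e)u\|^2-\|WHv\|^2\\
&\leqslant\sigma_iV.
\end{align*}
So we can take $x_i^+=z_i^+$, and we also obtain
\begin{equation}\label{eq:coupling}
|p_i^\T e(t)|\leqslant\sqrt\mu\,\eps^{1-a_i(t/\ell)}\qquad(i>q).
\end{equation}

For $x_i^+$ with $i\leqslant q$, the difficulty is that $\sigma_i$ may cross some $\sigma_k$ with $k>q$. At time $t=\ell s'$, let
\[
J:=\{k>q:a_k(s')\leqslant a_i(s')\},\qquad e':=e-\sum_{k\in J}p_kp_k^\T e.
\]
By \eqref{eq:coupling}, $\|e-e'\|=O(\eps^{1-a_i(s')})$. The set $J$ shrinks with time, since $a_i$ is concave and $a_k$ is linear. For $k\in J$, the constant vector $z_k^+$ is an eigenvector of both $A(e')$ and $A^\circ$.

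Let $\Pi$ project onto the span of all the $z_k^-$ and of $z_i^+,\dots,z_q^+$. Fix $0<s_0<\min(s,s_*)$, and consider the solutions of $\dot x=-A(e')x$ started in the range of $\Pi$ at time $\ell s_0$. They remain in the orthogonal complement of $\{z_k^+:k\in J\}$. In this space, the kernel of $\Pi$ is spanned by the $z_k^+$ with $k<i$, or with $k>q$ and $k\notin J$. For these indices, $\sigma_k-\sigma_i$ is bounded below by a positive constant on $[s_0,s_*+1]$. This is clear for $k<i$ and for $\tau=0$. In the remaining case, it follows from $s'\sigma_k\geqslant a_i(s')>s'\sigma_i(s')$ and compactness.

Lemma \ref{lem:cone} thus applies with $\alpha=-\sigma_i$ on each interval where $J$ is constant. Since $\nu=o(1)$ up to $s_*$, we can take $\zeta=O(\omega(s))+o(1)$, with a constant independent of $s_0$. The solution with $\Pi x=z_i^+$ at time $\ell s$ satisfies
\[
\|x(\ell s')\|\leqslant\eps^{a_i(s')-a_i(s)-2\Omega(s)-o(1)},\qquad s_0\leqslant s'\leqslant s.
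\]
We integrate \eqref{eq:adjoint}, using $\|\Theta(\ell s_0)\|_2\leqslant\eps^{1-\kappa s_0}$. This gives \eqref{eq:upper} with a loss of $\kappa s_0$ in the exponent. Letting $s_0\to0$ slowly enough proves the claim.

\emph{Step 3: no mode is early.} For almost every $s$, \eqref{eq:Theta} shows that any accumulation point $\tilde X$ of $X(\ell s)$ satisfies $\tilde X^2=\tilde A\tilde X+\tilde X\tilde A$, where $\tilde A:=A(\tilde e(s))$. The kernel of $\tilde X$ is then invariant under $\tilde A$, and so is its range. On the range, $\tilde X-2\tilde A$ anticommutes with $\tilde X\succ0$, hence vanishes. Therefore $\tilde X\preceq2|\tilde A|$, where $|\tilde A|:=(\tilde A^2)^{1/2}=|A^\circ|+O(\omega(s))$.

For $s_1$ close to $s_*$, $a_i(s)<1$ implies $a_i(s)+2\Omega(s)<1$. By \eqref{eq:upper}, $\tilde X$ thus differs by $O(\omega(s))$ from its compression to the span of $\{z_i^+:a_i\geqslant1\}$. It follows that $\tilde X\preceq X^\circ+O(\omega(s))I$. Hence, for almost every $s$,
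\begin{equation}\label{eq:early}
\|X^\circ-X(\ell s)\|_2\leqslant\tr(X^\circ-X(\ell s))+O(\omega(s))+o(1).
\end{equation}

\emph{Step 4: no mode is late.} Let $\Gamma_\pm:=[z_1^\pm\cdots z_K^\pm]$. Apply Lemma \ref{lem:cone} to $\dot x=-A(e)x$ backward from time $\ell s$, with $\Pi=\Gamma_+\Gamma_+^\T$. We obtain a $K$-dimensional space of solutions which, at each $t\leqslant\ell s$, is the range of a matrix $\Gamma=\Gamma_++\Gamma_-L$ with $\|L\|_2=O(\omega(s))+o(1)$. Thus $\dot\Gamma=-A(e)\Gamma+\Gamma M$ for some $M(t)$. Differentiating $\Gamma_+^\T\Gamma=I$ gives
\[
M=\Gamma_+^\T A(e)\Gamma-\dot\Gamma_+^\T\Gamma=\diag(\sigma_i)+O(\omega(t/\ell))+o(1).
\]
By \eqref{eq:Theta}, $G:=\Gamma^\T\Theta$ satisfies
\begin{equation}\label{eq:G}
\dot G=M^\T G-\tfrac12G\Theta^\T\Theta+O(\eps^2).
\end{equation}

We first bound from below the $K$-th singular value $\varsigma$ of $G$, with right singular vector $v$. By \eqref{eq:generic}, $\varsigma(0)\geqslant c\eps$ for some $c>0$. Let $\underline\sigma>0$ be a lower bound for all $\sigma_i$ on $[0,s_*+1]$. From \eqref{eq:Theta},
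\[
\tfrac{d}{dt}\|\Gamma_-^\T\Theta\|_\F\leqslant-\underline\sigma\|\Gamma_-^\T\Theta\|_\F+O(\omega(s))+o(1),
\]
so $\|\Gamma_-^\T\Theta\|_\F=O(\omega(s))+o(1)$. Since $\|\Theta v\|^2\leqslant2\varsigma^2+3\|\Gamma_-^\T\Theta\|_\F^2$ and $\omega(s_1)$ is small, \eqref{eq:G} yields $\dot\varsigma\geqslant(\underline\sigma/2-\varsigma^2)\varsigma-O(\eps^2)$. Hence $\varsigma\geqslant c\eps$ on $[0,\ell s]$.

The error term in \eqref{eq:G} is therefore $O(\eps\varsigma)$, and
\[
\tfrac{d}{dt}\log\det GG^\T\geqslant2\tr M-\tr X-O(\eps).
\]
After integration, we get at time $\ell s$
\begin{multline*}
\tfrac1\ell\log\det GG^\T\geqslant2\sum_i(a_i(s)-1)\\-\int_0^s\tr X(\ell s')\,ds'-O(\Omega(s))-o(1).
\end{multline*}
On the other hand, the $x_i^\pm$ form a nearly orthonormal basis. So $G$ is a bounded matrix times the matrix with rows $x_i^{\pm\T}\Theta$. These rows are bounded and satisfy \eqref{eq:upper}. The Cauchy--Binet formula and Hadamard's inequality give
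\[
\tfrac1\ell\log\det GG^\T\leqslant-2\sum_i(1-a_i(s))_++O(\Omega(s))+o(1).
\]
Since $2\sum_i(a_i(s)-1)_+=\int_0^s\tr X^\circ$, the two bounds imply
\begin{equation}\label{eq:late}
\int_0^s\tr\big(X^\circ(s')-X(\ell s')\big)ds'\leqslant O(\Omega(s))+o(1).
\end{equation}

\emph{Step 5: conclusion.} We integrate \eqref{eq:early} by bounded convergence, and use \eqref{eq:late} and \eqref{eq:RX}. This gives
\[
\int_0^s\|R(\ell s')-R^\circ(s')\|_\F\,ds'\leqslant O(\Omega(s))+o(1).
\]
As $\frac{d}{ds}e(\ell s)=-\mu\ell Ru$ and $\frac{d}{ds}\xi=-\tau R^\circ u$, we obtain $\omega(s)=O(\Omega(s))$. By Gr\"onwall's inequality, $\omega=0$ on $[0,s_1]$, and both convergences follow.
\end{proof}

\begin{theorem}\label{thm:slow}
Let $\bar Y$ be invertible and the class sizes arbitrary. Assume \eqref{eq:regime} with $\tau<\infty$, and \eqref{eq:generic}. Define $b_\tau:=y_G-\xi_\tau/\sqrt N$ and $Y_\tau:=Y-b_\tau1_N^\T$. Then $f(\theta_\infty)=0$ for small $\eps$, $b_\infty\to b_\tau$, and
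\[
W_\infty W_\infty^\T\to(Y_\tau Y_\tau^\T)^{1/2},\qquad H_\infty^\T H_\infty\to(Y_\tau^\T Y_\tau)^{1/2}.
\]
For $\tau=\infty$, the same holds with $\xi_\tau:=0$, for almost every $(\hat W,\hat H,\hat b)$.
\end{theorem}

\begin{proof}
Let $\tau<\infty$. If $a_i(s)<1$, then $\sigma_i(s)<1/s$, so $\|R^\circ(s)\|_\F\leqslant\sqrt K/s$. As the loss is nonincreasing, Lemma \ref{lem:slow} gives $\limsup\|R(\ell s)\|_\F\leqslant\sqrt K/(s-1)$ for $s>1$.

It remains to control the bias after time $\ell s$. By compactness, there are $f_0,c>0$ and $\vartheta\in(0,1)$ such that, on all trajectories, the Euclidean gradient satisfies $\|\nabla f\|\geqslant cf^\vartheta$ whenever $f\leqslant f_0$. For large $s$ and small $\eps$, this holds from time $\ell s$ on, so $f(\theta_\infty)=0$. Since $\eta\leqslant1$,
\[
-\dot f\geqslant\eta\|\nabla f\|^2\geqslant cf^\vartheta\|\dot b\|.
\]
Hence $\|b_\infty-b(\ell s)\|=O(f(\theta(\ell s))^{1-\vartheta})$, uniformly in $\eta$. Letting $\eps\to0$ and then $s\to\infty$ gives $b_\infty\to b_\tau$.

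Let $\tau=\infty$ and $T:=\ell/(2\kappa)$. On $[0,T]$ we have $\rho^2\leqslant\eps$, so \eqref{eq:e} gives $\|e(T)\|\leqslant\exp(-\mu T)\|e(0)\|+\eps\to0$. By Lemma \ref{lem:basic}, $\|e(\infty)\|^2\leqslant\|e(T)\|^2+N\eps\to0$. Zero loss follows from Theorem \ref{thm:fast}, applied to each term of the sequence.

In both cases, $W_\infty H_\infty\to Y_\tau$ and $\Lambda\to0$. We conclude with the identities $(WW^\T)^2=W(HH^\T+\Lambda)W^\T$ and $(H^\T H)^2=H^\T(W^\T W-\Lambda)H$.
\end{proof}

\subsection{From OFs to simplex ETFs, and comparison with weight decay}

Among the points of zero loss, consider those that minimize the penalty $\lambda_W\|W\|_\F^2+\lambda_H\|H\|_\F^2+\lambda_b\|b\|^2$ used in \cite{Zhou,Massion}. By the variational formula for the nuclear norm, their bias is
\begin{equation}\label{eq:wd}
b^*_\tau:=\arg\min_b\ \tau\|Y-b1_N^\T\|_*+\tfrac N2\|b\|^2,
\end{equation}
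with $\tau=N\sqrt{\lambda_W\lambda_H}/\lambda_b$. Small initialization does not always act as a nuclear norm penalty \cite{Li}. The next result determines when it does so here.

\begin{proposition}\label{prop:wd}
Let $\bar Y$ be invertible and $\tau<\infty$.
\begin{itemize}
\item If $Y_c^\T y_G=0$, then $b_\tau=b_\tau^*=\min(1,\tau/\|m\|)\,y_G$.
\item Otherwise, $b_\tau\neq y_G$ for all $\tau$, and $b_\tau\neq b^*_\tau$ for all large $\tau$.
\end{itemize}
\end{proposition}

\begin{proof}
In terms of $e$, problem \eqref{eq:wd} minimizes $\tau\|Y_c+eu^\T\|_*+\frac12\|m-e\|^2$.

In the first case, $q=1$ and $\sigma_1=\|\xi\|$. Thus $\|\xi\|+\tau a_1$ is constant as long as $a_1<1$, and $\xi_\tau=(1-\tau/\|m\|)_+m$. Moreover, $\|Y_c+eu^\T\|_*\geqslant\|Y_c\|_*+|m^\T e|/\|m\|$, with equality for $e$ parallel to $m$. So \eqref{eq:wd} has the same solution.

In the second case, the largest eigenvalue $\lambda$ of $D$ on $\mathcal K$ is positive, and $\sigma_1^2>\lambda$ for cyclic $\xi$. Hence $a_1$ reaches one in finite time, after which $\sigma_1^2$ keeps a value larger than $\lambda$. This gives $\xi_\tau\neq0$.

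Let now $e$ solve \eqref{eq:wd} and let $Y':=Y_c+eu^\T$. Then $m-e=\tau Uu$ for a subgradient $U$ of the nuclear norm at $Y'$, and $Y'^\T U=(Y'^\T Y')^{1/2}$. Therefore
\[
\tau\|e\|=\|Y'^\T(m-e)\|\geqslant\|Y_c^\T m\|-\sigma_Y\|e\|.
\]
So $\|e\|\geqslant\|Y_c^\T m\|/(\tau+\sigma_Y)$, whereas $\|\xi_\tau\|$ decays exponentially in $\tau$ by Lemma \ref{lem:limit}.
\end{proof}

One-hot labels fall in the first case exactly when the data are balanced. For balanced data, this case contains every invertible SSETF encoding, and in particular label smoothing.

\begin{corollary}\label{cor:SSETF}
Let the data be balanced and $\bar Y=(1-\delta)I_K+\delta1_K1_K^\T/K$, with $0\leqslant\delta<1$. Under the assumptions of Theorem \ref{thm:slow}, $b_\infty\to\min(1,\tau/\sqrt n)\,1_K/K$, and the class means $\bar H:=H_\infty C^\T/n$ satisfy
\begin{multline*}
\sqrt n\,\bar H^\T\bar H\to(1-\delta)\Big(I_K-\frac{1_K1_K^\T}{K}\Big)\\+\Big(1-\frac{\tau}{\sqrt n}\Big)_+\frac{1_K1_K^\T}{K}.
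\end{multline*}
\end{corollary}

\begin{proof}
Here $y_G=1_K/K$, $Y_c^\T y_G=0$ and $\|m\|=\sqrt n$. By Proposition \ref{prop:wd}, $Y_\tau=\bar Y_\tau C$, where $\bar Y_\tau\succeq0$ is the stated limit. Hence $(Y_\tau^\T Y_\tau)^{1/2}=C^\T\bar Y_\tau C/\sqrt n$, and Theorem \ref{thm:slow} applies.
\end{proof}

The limiting class means thus always form an SSETF, which is a simplex ETF if and only if $\tau\geqslant\sqrt n$. The critical learning rate of the bias is $\eta=1/(K\sqrt n\log(1/\eps))$, whatever the smoothing. For one-hot labels and $\tau=0$, the limit is an OF, although the bias is trained and not regularized.

\section{Conclusion}

This work shows that the centering of the labels by the bias controls gradient flow in the unregularized UFM. At the usual learning rate, an initialization of size $\eps$ leads to strong NC up to an error of order $\eps$, which answers the two questions of \cite{Mixon} on gradient flow. For a slow bias, the limit is given by \eqref{eq:limit}, and the SSETFs of \cite{Massion} arise without regularization. Our results concern continuous time; finite step sizes and adaptive methods are not covered.

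\begin{thebibliography}{99}

\bibitem{Arora} S. Arora, N. Cohen, and E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. In \emph{ICML}, 2018.

\bibitem{Berthier} R. Berthier. Incremental learning in diagonal linear networks. \emph{JMLR}, 24, 2023.

\bibitem{Du} S. S. Du, W. Hu, and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. In \emph{NeurIPS}, 2018.

\bibitem{Garrod} C. Garrod, J. P. Keating, and C. Thrampoulidis. Diagonalizing the softmax: Hadamard initialization for tractable cross-entropy dynamics. arXiv:2512.04006, 2025.

\bibitem{Gidel} G. Gidel, F. Bach, and S. Lacoste-Julien. Implicit regularization of discrete gradient dynamics in linear neural networks. In \emph{NeurIPS}, 2019.

\bibitem{Han} X. Y. Han, V. Papyan, and D. L. Donoho. Neural collapse under MSE loss: Proximity to and dynamics on the central path. In \emph{ICLR}, 2022.

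\bibitem{Jiang} L. Jiang, Y. Chen, and L. Ding. Algorithmic regularization in model-free overparametrized asymmetric matrix factorization. arXiv:2203.02839, 2022.

\bibitem{Lee} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. \emph{Mathematical Programming}, 176:311--337, 2019.

\bibitem{Li} Z. Li, Y. Luo, and K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning. In \emph{ICLR}, 2021.

\bibitem{Loj} S. {\L}ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. In \emph{Seminari di Geometria 1982--1983}, pages 115--117. Universit\`a di Bologna, 1984.

\bibitem{Massion} B. Massion, R. Makhlouf, and E. Massart. The role of class encoding in neural collapse. arXiv:2606.00344, 2026.

\bibitem{Mixon} D. G. Mixon, H. Parshall, and J. Pi. Neural collapse with unconstrained features. arXiv:2011.11619, 2020.

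\bibitem{Papyan} V. Papyan, X. Y. Han, and D. L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. \emph{PNAS}, 117:24652--24663, 2020.

\bibitem{Pesme} S. Pesme and N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. In \emph{NeurIPS}, 2023.

\bibitem{Rubruck} J. Rubruck, J. P. Bauer, A. Saxe, and C. Summerfield. Early learning of the optimal constant solution in neural networks and humans. arXiv:2406.17467, 2024.

\bibitem{Seleznova} M. Seleznova, D. Weitzner, R. Giryes, G. Kutyniok, and H.-H. Chou. Neural (tangent kernel) collapse. In \emph{NeurIPS}, 2023.

\bibitem{Tirer} T. Tirer and J. Bruna. Extended unconstrained features model for exploring deep neural collapse. In \emph{ICML}, 2022.

\bibitem{YeDu} T. Ye and S. S. Du. Global convergence of gradient descent for asymmetric low-rank matrix factorization. In \emph{NeurIPS}, 2021.

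\bibitem{You} C. You, Z. Zhu, Q. Qu, and Y. Ma. Robust recovery via implicit bias of discrepant learning rates for double over-parameterization. In \emph{NeurIPS}, 2020.

\bibitem{Zhou} J. Zhou, X. Li, T. Ding, C. You, Q. Qu, and Z. Zhu. On the optimization landscape of neural collapse under MSE loss: Global optimality with unconstrained features. In \emph{ICML}, 2022.

\end{thebibliography}

\end{document}
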